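\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathsf{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ax}[1]{\textup{\textbf{[#1]}}}

\title{A Direct Proof of the Reverse Fa\`a di Bruno's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reverse Fa\`a di Bruno's Formula of Biggin and Lemay computes the higher-order reverse derivatives of a composite in any Cartesian reverse differential category satisfying their stable rule. We prove it by forward differentiating the reverse chain rule. This is possible because the stable rule forces the forward and reverse derivatives of a reverse derivative, taken in the base point, to be equal. The proof needs neither the forward Fa\`a di Bruno's Formula nor the theory of contextual linear daggers. It also gives a version of the formula that holds without the stable rule. An example shows that the original version does not.
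\end{abstract}

\section{Introduction}

Automatic differentiation can apply the Jacobian of a smooth function to a vector, which is \textbf{forward differentiation}, or it can apply the transposed Jacobian, which is \textbf{reverse differentiation}. The first operation is axiomatized by Cartesian differential categories \cite{BCS}, and the second by Cartesian reverse differential categories \cite{RDC}. A category of the second kind has a \textbf{reverse differential combinator} $\R$ (Def \ref{def:crdc}), and applying $\R$ twice produces a \textbf{forward differential combinator} $\D$ \cite[Thm 16]{RDC}. So both operations are available there, and they can be nested in any order.

Higher-order forward derivatives of a composite are given by \textbf{Fa\`a di Bruno's Formula}, a sum over set partitions \cite{CS,GL}. Biggin and Lemay found its reverse counterpart \cite[Thm 4.5]{BL}, under a hypothesis which they named the \textbf{stable rule} (Def \ref{def:stable}). Their proof, the only earlier one we know of, goes through the forward formula. They establish the reverse axioms in context and the contravariance of the contextual linear dagger. They then show by induction that higher-order reverse derivatives are transposes of higher-order forward derivatives. Finally, they import the forward formula from \cite{GL} and transpose each summand.

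The aim of this paper is to remove that detour. We show in six rewriting steps that the stable rule implies
\[
\R_1[\R_1[f]] = \D_1[\R_1[f]],
\]
where the subscript denotes the partial derivative in the first argument (Lemma \ref{lem:key}). Hence, once one reverse derivative has been taken, all further ones may be taken forward. The formula then follows by differentiating the reverse chain rule repeatedly (Thm \ref{thm:main}). No higher-order derivative is transposed, no higher-order chain rule is assumed, and the only result we import is that $\D$ is a forward differential combinator. We end with two by-products: a form of the theorem valid in every Cartesian reverse differential category (Cor \ref{cor:general}), and an example showing that the stable rule does not follow from the axioms (Ex \ref{ex:symp}), a question left open in \cite[Sec 4]{BL}.

For smooth functions, the displayed identity expresses the symmetry of the Hessian. It is familiar in automatic differentiation as the agreement of reverse-over-reverse with forward-over-reverse \cite{Chr,GW}; see \cite{NL} for nestings of arbitrary order. Our contribution is to derive it from the stable rule, with no inner product available, and to base the proof on it. The induction on partitions is the classical one, used for instance in \cite[Lemma 3.2]{GL}. The formula itself, the stable rule, and the partial and higher-order reverse derivatives are all due to \cite{BL}.

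\medskip
\noindent\textbf{Conventions:} Composition is written $g\circ f$, and $k$ is a fixed commutative semiring. A \emph{term} is a map $t: A_1\times\dots\times A_m\to B$ together with names, called \emph{variables}, for the factors of its domain. We write $p$ for the tuple of all variables of $t$. Substitution $t[s/x]$ means precomposition, so equations between terms are ordinary equations between maps. For a factor named $x$, we write $\pi_x$ for its projection and $\iota_x=\langle 0,\dots,1,\dots,0\rangle$ for its injection.

\section{Reverse Differentiation}

This section fixes the axioms and an operator notation for partial reverse derivatives. A \textbf{Cartesian left $k$-linear category} is a category with finite products whose hom-sets are $k$-modules, such that precomposition with any map and postcomposition with any projection are $k$-linear.

\begin{definition}[{\cite[Def 13]{RDC}, \cite[Def 2.1]{BL}}]\label{def:crdc}
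A \textbf{Cartesian $k$-reverse differential category} is a Cartesian left $k$-linear category with an operation sending each $f:A\to B$ to a map $\R[f]:A\times B\to A$, subject to the axioms below. In the last two, $\D[f]:A\times A\to B$ is defined by
\begin{equation}\label{eq:D}
\D[f](a,v):=\pi_2\,\R[\R[f]]((a,0),v).
\end{equation}
\begin{enumerate}[{\bf [RD.1]}]
\item The assignment $f\mapsto\R[f]$ is $k$-linear.
\item $\R[f](a,b)$ is $k$-linear in $b$.
\item $\R[1](a,b)=b$ and $\R[\pi_j](a,b)=\iota_j b$.
\item $\R[\langle f_1,\dots,f_m\rangle](a,(b_1,\dots,b_m))=\sum_j\R[f_j](a,b_j)$.
\item $\R[g\circ f](a,b)=\R[f](a,\R[g](f(a),b))$.
\item $\D[\R[f]]((a,b),(0,c))=\R[f](a,c)$.
\item $\D[\D[f]]((a,u),(v,w))=\D[\D[f]]((a,v),(u,w))$.
\end{enumerate}
\end{definition}

We have written the last two axioms in the form they have in \cite{RDC}.\footnote{The same axioms are adopted in \cite{BL}, where the instances $b=0$ of \ax{RD.6} and $w=0$ of \ax{RD.7} are displayed. These instances suffice here. We only use $w=0$, and the general \ax{RD.6} follows by forward differentiating $\R[f](a,b+b')=\R[f](a,b)+\R[f](a,b')$ in $b'$ at $b'=0$.} By \ax{RD.3}--\ax{RD.5}, a canonical isomorphism $\theta$ between products satisfies $\R[\theta](a,b)=\theta^{-1}b$, so we reorder and regroup variables freely.

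\begin{definition}[{\cite[Def 2.3]{BL}}]
The \textbf{partial reverse derivative} of a term $t$ in its variable $x$ is the term
\[
\rr_x^b\,t:=\pi_x\,\R[t](p,b).
\]
If $x$ is the $j$-th variable and $b$ is a new variable, this map is also written $\R_j[t]$.
\end{definition}

Strings of operators act from right to left. The variable $x$ stays free in $\rr_x^b\,t$, and a later operator may differentiate in either $x$ or $b$.

\begin{lemma}\label{lem:subst}
In a Cartesian $k$-reverse differential category:
\begin{enumerate}[(i)]
\item $\rr_x^b$ commutes with substituting terms not containing $x$ for the other variables, and in particular with adding unused variables;
\item if $s$ takes values in a product with a factor named $x$, then $\rr_y^v(\pi_x s)=\rr_y^{\iota_x v}s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Such a substitution turns $t$ into $t\circ(1\times h)$ for some map $h$. Axioms \ax{RD.3}--\ax{RD.5} give $\R[1\times h]((x,z),(c,c'))=(c,\R[h](z,c'))$. So by \ax{RD.5}, the terms $\R[t\circ(1\times h)]((x,z),b)$ and $\R[t]((x,h(z)),b)$ have the same $x$-component.

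(ii) By \ax{RD.5} and \ax{RD.3}, we have $\R[\pi_x\circ s](p,v)=\R[s](p,\iota_xv)$. Now apply $\pi_y$.
\end{proof}

\section{Forward Differentiation}

We next put the basic properties of $\D$ into the same notation. Here is the one result that we quote. Throughout, ``additive'' includes preservation of zero.

\begin{theorem}[{\cite[Thm 16]{RDC}}]
In a Cartesian $k$-reverse differential category, the operation $\D$ of \eqref{eq:D} is a forward differential combinator. That is, it satisfies the symmetry \ax{RD.7} and:
\begin{enumerate}[{\bf [CD.1]}]
\item $f\mapsto\D[f]$ is additive;
\item $\D[f](a,v)$ is additive in $v$;
\item $\D[1](a,v)=v$ and $\D[\pi_j](a,v)=\pi_jv$;
\item $\D[\langle f,g\rangle]=\langle\D[f],\D[g]\rangle$;
\item $\D[g\circ f](a,v)=\D[g](f(a),\D[f](a,v))$;
\item $\D[\D[f]]((a,u),(0,v))=\D[f](a,v)$.
\end{enumerate}
\end{theorem}

The \textbf{partial forward derivative} of $t$ in $x$ is
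\[
\dd_x^v\,t:=\D[t](p,\iota_xv),
\]
also written $\D_j[t]$ when $x$ is the $j$-th variable. Axioms \ax{CD.1}--\ax{CD.5} show that $\dd_x^v$ is additive, sends $x$ to $v$ and the other variables to $0$, commutes with projections and with the substitutions of Lemma \ref{lem:subst}(i), and obeys the chain rule
\begin{equation}\label{eq:chain}
\dd_x^v\,h(s_1,\dots,s_m)=\sum_{j=1}^m\D_j[h](s_1,\dots,s_m,\dd_x^v s_j).
\end{equation}
A term $t$ is \textbf{$\D$-linear} in $u$ if $\dd_u^w\,t=t[w/u]$. It is then additive in $u$, by \ax{CD.2}. The remaining axioms and the definition of $\D$ take the following form. Part (d) is also \cite[Lemma 3.5]{BL}.

\begin{lemma}\label{lem:rules}
In a Cartesian $k$-reverse differential category, let $x$ and $y$ be variables of $t$, possibly equal, and let $u,v,b$ be new variables of the appropriate types. Then:
\begin{enumerate}[(a)]
\item $\dd_y^v\,\dd_x^u\,t=\dd_x^u\,\dd_y^v\,t$;
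\item $\dd_x^u\,t$ and $\rr_x^u\,t$ are $\D$-linear in $u$;
\item $(\rr_u^v\,\rr_x^u\,t)[0/u]=\dd_x^v\,t$;
\item $(\rr_u^b\,\dd_x^u\,t)[0/u]=\rr_x^b\,t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The left side is $\D[\D[t]]((p,\iota_xu),(\iota_yv,0))$. Apply \ax{RD.7}.

(b) We have $\dd_u^w\dd_x^ut=\D[\D[t]]((p,\iota_xu),(0,\iota_xw))$ and $\dd_u^w\rr_x^ut=\pi_x\D[\R[t]]((p,u),(0,w))$. Apply \ax{CD.6} and \ax{RD.6} respectively.

(c) Lemma \ref{lem:subst}(ii) gives $\rr_u^v\,\rr_x^u\,t=\rr_u^{\iota_xv}\,\R[t](p,u)$. At $u=0$ this is $\D[t](p,\iota_xv)$, by \eqref{eq:D}.

(d) Use (c) twice and then (b):
\[
(\rr_u^b\,\dd_x^u\,t)[0/u]=(\rr_u^b\,\rr_c^u\,\rr_x^c\,t)[0/u,0/c]=(\dd_c^b\,\rr_x^c\,t)[0/c]=\rr_x^b\,t.\qedhere
\]
\end{proof}

\section{Reverse Fa\`a di Bruno's Formula}

Both kinds of higher-order derivative come from differentiating repeatedly in the base point.

\begin{definition}[{\cite[Def 4.1]{BL}, \cite[Def 3.1]{GL}}]
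For $f:A\to B$ and $m\geq1$, the \textbf{$m$-th reverse derivative} and the \textbf{$m$-th forward derivative} of $f$ are
\begin{align*}
\rho^{(m)}[f](x,b,a_2,\dots,a_m)&:=\rr_x^{a_m}\cdots\rr_x^{a_2}\,\rr_x^{b}\,f(x),\\
\partial^{(m)}[f](x,a_1,a_2,\dots,a_m)&:=\dd_x^{a_m}\cdots\dd_x^{a_2}\,\dd_x^{a_1}f(x).
\end{align*}
\end{definition}

\begin{definition}[{\cite[Def 4.2]{BL}}]\label{def:stable}
The \textbf{stable rule} holds if, for every map $f$,
\[
\rr_x^b\,\dd_x^v\,f(x)=\rr_x^v\,\rr_x^b\,f(x).
\]
\end{definition}

The stable rule enters our proof only through the next lemma. The idea is to use the rule a second time, differentiating in a direction variable instead of the base point.

\begin{lemma}\label{lem:key}
In a Cartesian $k$-reverse differential category satisfying the stable rule, for every term $t$ and new variables $b,v$,
\[
\dd_x^v\,\rr_x^b\,t=\rr_x^v\,\rr_x^b\,t.
\]
\end{lemma}
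\begin{proof}
Regard $t$ as a map of the single variable $p$, so that the stable rule reads $\rr_p^b\,\dd_p^w\,t=\rr_p^w\,\rr_p^b\,t$. Put $w=\iota_xv$ and apply $\pi_y$, where $y$ is any variable of $t$, possibly $x$. By Lemma \ref{lem:subst}, we get
\begin{equation}\label{eq:S}
\rr_y^b\,\dd_x^v\,t=\rr_y^v\,\rr_x^b\,t
\end{equation}
for every term $t$. Now take a new variable $u$ of the same type as $x$. Then
\begin{align*}
\dd_x^v\,\rr_x^b\,t
&=(\rr_u^v\,\rr_x^u\,\rr_x^b\,t)[0/u] &&\text{by Lemma \ref{lem:rules}(c)}\\
&=(\rr_u^v\,\rr_x^b\,\dd_x^u\,t)[0/u] &&\text{by \eqref{eq:S} for $t$, with $y=x$}\\
&=(\rr_u^b\,\dd_x^v\,\dd_x^u\,t)[0/u] &&\text{by \eqref{eq:S} for $\dd_x^u\,t$, with $y=u$}\\
&=(\rr_u^b\,\dd_x^u\,\dd_x^v\,t)[0/u] &&\text{by Lemma \ref{lem:rules}(a)}\\
&=\rr_x^b\,\dd_x^v\,t &&\text{by Lemma \ref{lem:rules}(d)}\\
&=\rr_x^v\,\rr_x^b\,t &&\text{by \eqref{eq:S} for $t$, with $y=x$.}\qedhere
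\end{align*}
\end{proof}

To state the theorem, write $[n+1]=S_1|\cdots|S_\ell$ for a partition of $\{1,\dots,n+1\}$ into non-empty blocks. We list the blocks in order of their least elements, so that $1\in S_1$, and we put $\widehat{S_1}=S_1\setminus\{1\}$. For a set $S$ of indices, $a_S$ is the list of the $a_i$ with $i\in S$, in increasing order of $i$.

\begin{theorem}[{Reverse Fa\`a di Bruno's Formula \cite[Thm 4.5]{BL}}]\label{thm:main}
In a Cartesian $k$-reverse differential category satisfying the stable rule, let $f:A\to B$ and $g:B\to C$, and abbreviate $F_S=\partial^{(|S|)}[f](x,a_S)$. Then for all $n\geq0$,
\begin{equation}\label{eq:main}
\begin{gathered}
\rho^{(n+1)}[g\circ f](x,b,a_2,\dots,a_{n+1})\\
=\sum_{[n+1]=S_1|\cdots|S_\ell}\rho^{(|S_1|)}[f]\Big(x,\ \rho^{(\ell)}[g]\big(f(x),b,F_{S_2},\dots,F_{S_\ell}\big),\ a_{\widehat{S_1}}\Big).
\end{gathered}
\end{equation}
\end{theorem}
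\begin{proof}
For every map $h$ and every $m\geq 1$, Lemma \ref{lem:key} gives $\rho^{(m+1)}[h]=\D_1[\rho^{(m)}[h]]$. Thus
\begin{equation}\label{eq:fwd}
\rho^{(m)}[h](y,v_1,\dots,v_m)=\dd_y^{v_m}\cdots\dd_y^{v_2}\,\rr_y^{v_1}\,h(y).
\end{equation}
This term is $\D$-linear in each $v_i$: by Lemma \ref{lem:rules}(a), we can move $\dd_{v_i}^w$ to the right until it meets the operator carrying $v_i$, where Lemma \ref{lem:rules}(b) applies. So for $\dd=\dd_x^v$ and any terms $s_0,\dots,s_m$, the chain rule \eqref{eq:chain} becomes
\begin{equation}\label{eq:leibniz}
\dd\,\rho^{(m)}[h](s_0,\dots,s_m)=\rho^{(m+1)}[h](s_0,\dots,s_m,\dd s_0)+\sum_{i=1}^m\rho^{(m)}[h](s_0,\dots,\dd s_i,\dots,s_m),
\end{equation}
and the summands with $\dd s_i=0$ vanish.

We now use induction on $n$. The case $n=0$ is \ax{RD.5}. Assume \eqref{eq:main} for $n$, and apply $\dd=\dd_x^{a_{n+2}}$ to it. The left side becomes $\rho^{(n+2)}[g\circ f](x,b,a_2,\dots,a_{n+2})$. On the right, let $T_P$ be the summand for $P=S_1|\cdots|S_\ell$, and let $G$ be its inner term $\rho^{(\ell)}[g](\cdots)$. We have
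\[
\dd x=a_{n+2},\qquad \dd b=0,\qquad \dd a_i=0,\qquad \dd f(x)=F_{\{n+2\}},\qquad \dd F_S=F_{S\cup\{n+2\}}.
\]
So \eqref{eq:leibniz}, applied once to $f$ and once to $g$, gives
\begin{align*}
\dd T_P&=\rho^{(|S_1|+1)}[f]\big(x,G,a_{\widehat{S_1}},a_{n+2}\big)+\rho^{(|S_1|)}[f]\big(x,\dd G,a_{\widehat{S_1}}\big),\\
\dd G&=\rho^{(\ell+1)}[g]\big(f(x),b,F_{S_2},\dots,F_{S_\ell},F_{\{n+2\}}\big)\\
&\qquad+\sum_{j=2}^{\ell}\rho^{(\ell)}[g]\big(f(x),b,F_{S_2},\dots,F_{S_j\cup\{n+2\}},\dots,F_{S_\ell}\big).
\end{align*}
Since $\rho^{(|S_1|)}[f]$ is additive in its second argument, $\dd T_P$ is the sum of the $T_Q$, where $Q$ is obtained from $P$ by putting $n+2$ into $S_1$, into a new block, or into some $S_j$ with $j\geq2$. Each partition $Q$ of $[n+2]$ arises exactly once in this way, as $P$ is recovered by deleting $n+2$. Summing over $P$ gives \eqref{eq:main} for $n+1$.
\end{proof}

By \eqref{eq:fwd} and Lemma \ref{lem:rules}(a), the summands do not depend on the order in which $S_2,\dots,S_\ell$ are listed. Our $x$ is called $a_0$ in \cite{BL}. The general formula printed there bases the derivative of $g$ at $a_0$, which is a misprint for $f(a_0)$, as the types and the second-order case given there both show. That case, $n=1$, reads
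\[
\rho^{(2)}[g\circ f](x,b,a_2)=\rho^{(2)}[f]\big(x,\R[g](f(x),b),a_2\big)+\R[f]\big(x,\rho^{(2)}[g](f(x),b,\D[f](x,a_2))\big).
\]

The proof of the theorem is complete, and we close by looking at its hypothesis. The stable rule served only to establish \eqref{eq:fwd}. If we take \eqref{eq:fwd} as a definition, no hypothesis is needed.

\begin{corollary}\label{cor:general}
Define $\sigma^{(1)}[h]=\R[h]$ and $\sigma^{(m+1)}[h]=\D_1[\sigma^{(m)}[h]]$. Then \eqref{eq:main}, with $\sigma$ in place of $\rho$, holds in every Cartesian $k$-reverse differential category.
\end{corollary}
\begin{proof}
The recursion in the first sentence of the preceding proof now holds by definition, and the rest of that proof is unchanged.
\end{proof}

For $\rho$ itself, the hypothesis cannot be dropped.

\begin{example}\label{ex:symp}
Take the spaces $\mathbb{R}^{2m}$ and the smooth maps between them. On each space, let $J$ be the block diagonal matrix with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, so that $J^{\mathsf T}=J^{-1}=-J$. For a linear map $L$, let $L^*=J^{-1}L^{\mathsf T}J$ be its symplectic adjoint. Writing $f'$ for the Jacobian, define
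\[
\R[f](x,b)=f'(x)^*\,b.
\]
The operation $L\mapsto L^*$ is $\mathbb{R}$-linear, preserves identities, reverses composition, and exchanges $\pi_j$ with $\iota_j$. This gives \ax{RD.1}--\ax{RD.5}. Since $L^{**}=L$, equation \eqref{eq:D} yields the usual derivative $\D[f](x,v)=f'(x)v$, so \ax{RD.6} and \ax{RD.7} hold too. We therefore have a Cartesian $\mathbb{R}$-reverse differential category.

In $\mathbb{R}^2$, put $e=(1,0)$ and $b=J^{-1}e$. For a map $h(x_1,x_2)=(\varphi(x_1),x_2)$, we find $\R[h](x,b)=\varphi'(x_1)\,b$. A map $x\mapsto\psi(x_1)\,b$ has Jacobian $\psi'(x_1)\,be^{\mathsf T}$, and $(be^{\mathsf T})^*e=-b$. Hence
\[
\rho^{(m)}[h](x,b,e,\dots,e)=(-1)^{m-1}\varphi^{(m)}(x_1)\,b.
\]
Now let $f=g$ be given by $\varphi(x_1)=x_1^2$, and take $n=2$ and $x=a_2=a_3=e$. The left side of \eqref{eq:main} is $24b$. On the right, the partitions $12|3$ and $13|2$ contribute $8b$ each, the partition $1|23$ contributes $-8b$, and the other two contribute $0$. The total is $8b$, so \eqref{eq:main} fails. The stable rule fails as well, since $\rr_x^b\,\dd_x^e\,f(x)=2b$ while $\rr_x^e\,\rr_x^b\,f(x)=-2b$.
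\end{example}

\end{document}
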